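\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{prp}{Proposition}
\newtheorem{lem}[prp]{Lemma}
\newtheorem{thm}[prp]{Theorem}
\newcommand{\E}[1]{\mathrm{E}[\,#1\,]}
\newcommand{\PP}[1]{\mathrm{P}[\,#1\,]}

\title{Move-to-front rules and optimal ordering:\\
sharp comparison for non-linear search costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}ABSTRACT\end{center}

We compare the stationary move-to-front rule under independent requests with
the optimal static ordering, when a search to depth $x$ costs $f(x)$.
The bound $\pi/2$ on the ratio of expected costs, known for $f(x)=x$, is shown
to hold for every non-negative, non-decreasing, concave $f$ and every finite
list. In the hydrodynamic limit we study the best constant $K_r$ for
$f(x)=x^r$. It equals Jelenkovi\'c's Zipf law constant
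$\frac{r}{r+1}\Gamma(\frac{r}{r+1})^{r+1}$ for $0<r\le6/5$, is strictly larger
for $r\ge2$, and is asymptotic to $e^{-1}\log r$ as $r\to\infty$.
For $r\le1$ the sharp bound also holds for all finite lists.
Finally, in the limit, a positive non-decreasing cost has a bounded ratio
if and only if $f(2x)/f(x)$ is bounded.

\section{Introduction.}

Consider a list of $N$ items which are requested independently, with
probabilities $p_1\ge\dots\ge p_N>0$. Under the \emph{move-to-front} (MTF)
rule \cite{Tsetlin,McCabe}, each requested item is put back at the head of the
list. The \emph{search cost} $C_N$ is the position at which the requested item
is found in the stationary state. Someone who knew the $p_i$ would keep item
$i$ at position $i$, and would have the search cost $R_N$ with
$\PP{R_N=i}=p_i$.

Two constants are prominent in the comparison of $C_N$ with $R_N$.
Improving the factor $2$ of Burville and Kingman \cite{BK}, Chung, Hajela and
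Seymour \cite{CHS} deduced from Hilbert's inequality that
\begin{equation}\label{e:CHS}
\E{C_N}\le\frac\pi2\,\E{R_N}.
\end{equation}
The example $p_i\propto i^{-2}$ of \cite{GMS} shows that $\pi/2$ is optimal.
Jelenkovi\'c \cite{J} considered an infinite list with the generalized Zipf law
$p_i\sim c\,i^{-(r+1)}$, $r>0$. He proved that the ratio of the tail
probabilities of the two costs tends to
\begin{equation}\label{e:Z}
Z_r=\frac r{r+1}\,\Gamma\Bigl(\frac r{r+1}\Bigr)^{r+1},
\end{equation}
which increases to $e^\gamma$ as $r\to\infty$, $\gamma$ being Euler's constant.

K.~Hattori and T.~Hattori \cite{HH} recovered both constants from one formula
for the hydrodynamic limit $N\to\infty$. There $\pi/2$ appears as a bound for
all jump rate distributions, and $Z_r$ as a property of the Pareto
distribution. But $Z_1=\pi/2$, and the Zipf exponent $r+1$ is exactly the one at
which the $r$-th moment begins to diverge. This suggests a question.
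\emph{Is $Z_r$ the universal constant for the $r$-th moment, as $\pi/2$ is for
the first?} More generally, what replaces \eqref{e:CHS} when a search to depth
$x$ costs $f(x)$?

The closest earlier results known to us are the following. For concave $f$,
Sleator and Tarjan \cite{ST} obtained the factor $2$, even for arbitrary request
sequences (they call such costs convex). For a step function $f$, the expected
cost is the miss probability of a least-recently-used (LRU) cache.
Distribution-free bounds for it go back to Franaszek and Wagner \cite{FW}, and
the ratio to the optimum can be of the order of the logarithm of the cache
size; see \cite[Theorem 28]{KLNP}. This ratio is examined for power laws in
\cite{Berthet}. Higher moments of $C_N$ for particular random request
probabilities are computed in \cite{LLP}, and a monotonicity of $\E{f(C_N)}$ in
the request probabilities is proved in \cite{Long}.

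We prove three groups of results.
\begin{enumerate}
\item For every finite list and every non-negative, non-decreasing, concave $f$,
\[ \E{f(C_N)}\le\frac\pi2\,\E{f(R_N)} \]
(Theorem~\ref{t:concave}). In particular, the LRU miss probabilities
\emph{summed} over the cache sizes $0,1,\dots,k-1$ are within $\pi/2$ of the
optimum for every $k$, although the individual terms admit no universal factor.
\item Let $K_r$ be the largest ratio of $r$-th moments in the hydrodynamic
limit. Then
\[ K_r=Z_r\ \ (0<r\le\tfrac65),\qquad K_r>Z_r\ \ (r\ge2),\qquad
K_r\sim\frac{\log r}{e}\ \ (r\to\infty) \]
(Theorem~\ref{t:moments}). So the answer to the question is yes for small $r$,
including some strictly convex costs, and no already for the second moment.
For $r\le1$ the sharp bound $\E{C_N^r}\le Z_r\E{R_N^r}$ holds for every finite
list (Theorem~\ref{t:finite}).
\item For any positive non-decreasing $f$ we determine the largest ratio in the
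hydrodynamic limit up to universal factors. It is finite if and only if
$f(2x)/f(x)$ is bounded (Theorem~\ref{t:general}).
\end{enumerate}
We do not determine the exact value of $K_r$ for $r>6/5$.

Section~\ref{s:2} recalls the description of the search cost and of its limit.
Sections~\ref{s:3}, \ref{s:4} and \ref{s:5} treat concave costs, moments and
general costs, in this order.

\section{Search cost and its hydrodynamic limit.}\label{s:2}

Let item $i$ jump to the top at the times of a Poisson process of rate $p_i$.
In the stationary state, the times $T_i$ elapsed since the last jumps are
independent and exponential with rates $p_i$, and the list is sorted by them.
Hence \cite{FH}
\begin{equation}\label{e:CN}
C_N=1+\#\{j\mid T_j<T_Q\},
\end{equation}
where $Q$ is independent of the $T_j$ and $\PP{Q=i}=p_i$. Any $k$ items have
total probability at most $p_1+\dots+p_k$, so $C_N$ is stochastically larger
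than $R_N$.

Let $\mathcal M$ be the set of non-zero finite measures $\lambda$ on
$(0,\infty)$ with $m=\int w\,\lambda(dw)<\infty$. For $\lambda\in\mathcal M$
with total mass $\ell$, put
\begin{equation}\label{e:y}
F(w)=\lambda((w,\infty)),\qquad
y(t)=\int(1-e^{-wt})\,\lambda(dw)=t\int_0^\infty e^{-wt}F(w)\,dw .
\end{equation}
The function $y$ is the characteristic curve $y_C$ of \cite{HH}. It increases
from $0$ to $\ell$. Define random variables $C$ and $R$ in $(0,\ell)$ by
\begin{equation}\label{e:CR}
\PP{C>y(t)}=\frac{y'(t)}m,\qquad
\PP{R>x}=\frac1m\int_0^\infty(F(w)-x)_+\,dw .
\end{equation}
Both have densities.

\begin{prp}[{\cite[\S\S3.2--3.3]{HH}; see also \cite{Fagin,J,BF}}]\label{p:limit}
Let $\lambda\in\mathcal M$ have mass $1$. Suppose that the $p_i$ are
proportional to jump rates $w_i^{(N)}$ whose empirical distribution converges
weakly to $\lambda$, and whose average converges to $m$. Then $C_N/N\to C$ and
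$R_N/N\to R$ in law.
\end{prp}

Every such $\lambda$ arises in this way. Multiplying $\lambda$ by a constant
multiplies $C$ and $R$ by that constant, so the mass $\ell$ only fixes the unit
in which depth is measured.

By a \emph{cost function} we mean a non-decreasing $f:[0,\infty)\to[0,\infty)$
which is positive on $(0,\infty)$. We put
\[ K(f)=\sup_{\lambda\in\mathcal M}\frac{\E{f(C)}}{\E{f(R)}},\qquad
K_r=K(x^r). \]
For $\lambda=\delta_1$ both $C$ and $R$ are uniform on $(0,1)$, so $K(f)\ge1$.
The density of $R$ at $x$ is $1/m$ times the length of $\{F>x\}$, whence
\begin{equation}\label{e:fR}
m\,\E{f(R)}=\int_0^\infty\Phi(F(w))\,dw,\qquad \Phi(x)=\int_0^xf(s)\,ds .
\end{equation}

\section{Concave costs.}\label{s:3}

\subsection{A truncated Hilbert inequality.}

The limit form of \eqref{e:CHS} is
$\int_0^\infty y'^2\,dt\le\frac\pi4\int_0^\infty F^2\,dw$. We need to know that
stopping the integral at time $T$ leaves room for a boundary term. The proof
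starts from the classical diagonalization of Hilbert type forms by the Mellin
transform.

\begin{lem}\label{l:hilbert}
For $\lambda\in\mathcal M$ and $T>0$,
\[ \int_0^Ty'(t)^2\,dt+\frac{y(T)^2}{11\,T}\le\frac\pi4\int_0^\infty F(w)^2\,dw . \]
\end{lem}

\begin{proof}
Replacing $F(w)$ by $F(w/T)$, we may take $T=1$. Put
$h(u)=e^{-u/2}y(e^u)$ and $g(u)=e^{-u/2}F(e^{-u})$, so that $\int g^2=\int F^2$.
By \eqref{e:y}, $h$ is the convolution of $g$ with $e^{u/2}\exp(-e^u)$.
The Fourier transform of this kernel has squared modulus
$|\Gamma(\frac12+i\xi)|^2=\pi/\cosh\pi\xi$. Since
$\cosh\pi\xi\ge1+4.81\xi^2+4\xi^4$, Plancherel's theorem gives
\[ \pi\int F^2\ge\int_{-\infty}^\infty(h^2+4.81h'^2+4h''^2)\,du . \]
In particular $h$ and $h'$ vanish at $\pm\infty$. Write $\alpha=h(0)=y(1)$ and
$\beta=h'(0)$. Then
\[ 4\int_0^1y'^2\,dt=\int_{-\infty}^0(h+2h')^2\,du
=\int_{-\infty}^0(h^2+4h'^2)\,du+2\alpha^2 . \]
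Expanding $\int_{-\infty}^0(0.9h'-2h'')^2\ge0$ and
$\int_0^\infty(h+2.9h'+2h'')^2\ge0$, we get
\begin{gather*}
\int_{-\infty}^0(0.81h'^2+4h''^2)\,du\ge1.8\beta^2,\\
\int_0^\infty(h^2+4.41h'^2+4h''^2)\,du\ge2.9\alpha^2+4\alpha\beta+5.8\beta^2 .
\end{gather*}
Altogether,
\[ \pi\int F^2-4\int_0^1y'^2\ge0.9\alpha^2+4\alpha\beta+7.6\beta^2
\ge\Bigl(0.9-\frac4{7.6}\Bigr)\alpha^2\ge\frac4{11}\alpha^2 . \qedhere \]
\end{proof}

\subsection{Comparison with the optimal ordering.}

\begin{thm}\label{t:concave}
For every $N$, all request probabilities, and every non-decreasing concave
$f:[0,\infty)\to[0,\infty)$,
\[ \E{f(C_N)}\le\frac\pi2\,\E{f(R_N)} . \]
\end{thm}

The constant is optimal, since it is so for $f(x)=x$.

\begin{proof}
On $\{0,1,\dots,N\}$, $f$ is a non-negative combination of $1$ and the functions
$x\wedge k$, $1\le k\le N$. So let $f(x)=x\wedge k$. Let $F$ and $y$ be given by
\eqref{e:y} for $\lambda=\sum_{i\le k}\delta_{p_i}$, and put
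\[ \mu=\sum_{i>k}p_i,\qquad Y(t)=y(t)+\mu t . \]
Define $T$ by $Y(T)=k$, with $T=\infty$ if $\mu=0$. Since
$\frac12\int F^2=\sum_{i\le k}(i-\frac12)p_i$,
\begin{equation}\label{e:Rk}
\E{R_N\wedge k}=\frac12\int F^2+\mu k+\frac{1-\mu}2 .
\end{equation}

A request to an item $i>k$ costs at most $k$. For $i\le k$, the conditional
mean of \eqref{e:CN} given $Q=i$ and $T_i=t$ is
$1+\sum_{j\ne i}(1-e^{-p_jt})\le Y(t)+e^{-p_it}$. The conditional mean of
$C_N\wedge k$ is therefore at most $(Y(t)\wedge k)+e^{-p_it}$. We integrate
against $p_i^2e^{-p_it}dt$ and sum over $i\le k$. Using
$\sum_{i\le k}p_i^2e^{-p_it}=-Y''(t)$ and $Y'(\infty)=\mu$, we find
\begin{equation}\label{e:Ck}
\E{C_N\wedge k}\le\mu k-\int_0^\infty(Y\wedge k)\,Y''\,dt+\frac{1-\mu}2
=\int_0^TY'^2\,dt+\frac{1-\mu}2 .
\end{equation}

By \eqref{e:Rk} and \eqref{e:Ck}, it suffices to show
$\int_0^TY'^2\le\frac\pi4\int F^2+\frac\pi2\mu k$. If $\mu=0$, let $T\to\infty$
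in Lemma~\ref{l:hilbert}. If $\mu>0$, we have $k=y(T)+\mu T$ and
$\int_0^TY'^2=\int_0^Ty'^2+2\mu y(T)+\mu^2T$. The lemma then gives
\[ \frac\pi4\int F^2+\frac\pi2\mu k-\int_0^TY'^2
\ge\frac{y(T)^2}{11\,T}-\Bigl(2-\frac\pi2\Bigr)\mu\,y(T)
+\Bigl(\frac\pi2-1\Bigr)\mu^2T . \]
This quadratic form is non-negative, because
$(2-\frac\pi2)^2<0.19<\frac4{11}(\frac\pi2-1)$.
\end{proof}

\noindent\emph{Remarks.} By Proposition~\ref{p:limit}, $K(f)\le\pi/2$ for every
concave cost function. Also, $\PP{C_N>j}$ is the miss probability of an LRU
cache of size $j$, and the case $f(x)=x\wedge k$ reads
\[ \sum_{j=0}^{k-1}\PP{C_N>j}\le\frac\pi2\sum_{j=0}^{k-1}\PP{R_N>j}. \]

\section{Moments of the search cost.}\label{s:4}

\begin{thm}\label{t:moments}
With $Z_r$ as in \eqref{e:Z}, we have $K_r\ge Z_r$ for all $r>0$. Moreover:
\begin{enumerate}
\item[(i)] $K_r=Z_r$ for $0<r\le6/5$;
\item[(ii)] $K_r>Z_r$ for $r\ge2$;
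\item[(iii)] $K_r/\log r\to1/e$ as $r\to\infty$.
\end{enumerate}
\end{thm}

The proof occupies Sections~\ref{s:41}--\ref{s:44}. Throughout, we write
\[ q=r+1,\qquad b=\frac1q,\qquad a=1-b=\frac rq , \]
so that $Z_r=a\Gamma(a)^q$. The number $b$ is the Pareto index of
\cite[\S4.3]{HH}. By \eqref{e:CR} and \eqref{e:fR},
\begin{equation}\label{e:J}
\frac{\E{C^r}}{\E{R^r}}=\frac{J}{\int_0^\infty F^q\,dw},\qquad
J=qr\int_0^\infty y^{r-1}y'^2\,dt .
\end{equation}

\subsection{A formula in logarithmic time.}\label{s:41}

Fix $\lambda\in\mathcal M$ and put $g(u)=e^{-bu}F(e^{-u})$, so that
$\int g^q=\int F^q$. The Pareto tail $w^{-b}$ corresponds to constant $g$.
For $n=0,1,2,\dots$ define
\begin{equation}\label{e:hn}
h_n(u)=\frac{e^{-bu}}{\Gamma(a+n)}\int_0^\infty s^ne^{-s}F(se^{-u})\,ds,\qquad
I_n=\int_{-\infty}^\infty h_n^q\,du .
\end{equation}
Then $h_n$ is the convolution of $g$ with the probability density
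$e^{(a+n)u}\exp(-e^u)/\Gamma(a+n)$. Hence $h_n$ is positive and smooth, vanishes
at $\pm\infty$, and satisfies
\begin{equation}\label{e:In}
I_n\le\int F^q .
\end{equation}
Put $z_n=h_{n+1}/h_n-1$. Differentiating the kernel gives
\begin{equation}\label{e:ode}
h_n'=-(a+n)\,z_nh_n .
\end{equation}
By \eqref{e:hn}, $(a+n)h_{n+1}/h_n$ is the mean of the probability density
proportional to $s^ne^{-s}F(se^{-u})$. As $F$ is non-increasing, this mean is at
most $n+1$. Thus
\begin{equation}\label{e:z}
-1<z_n\le\frac b{a+n}\le\frac1r .
\end{equation}
By \eqref{e:ode}, $h_n^qz_n$ is a constant multiple of $(h_n^q)'$, so its
integral vanishes. Therefore
\begin{equation}\label{e:step}
I_{n+1}-I_n=\int h_n^q\,\varphi(z_n)\,du,\qquad \varphi(z)=(1+z)^q-1-qz .
\end{equation}
Finally, with $t=e^u$ we have $y(t)=\Gamma(a)t^bh_0(u)$ and
$q\,ty'/y=1-rz_0$. Substituting in \eqref{e:J},
\begin{equation}\label{e:Jh}
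J=Z_r\int h_0^q(1-rz_0)^2\,du=Z_r\Bigl(I_0+r^2\int h_0^qz_0^2\,du\Bigr).
\end{equation}

Thus fluctuations of $g$ act in two directions. They produce the last term in
\eqref{e:Jh}, and they lower $I_0$ below $\int F^q$. We next show that the second
effect dominates when $r$ is small.

\subsection{Upper bound: Small exponents.}\label{s:42}

We prove $K_r\le Z_r$ for $r\le6/5$. By \eqref{e:J}, \eqref{e:In} and
\eqref{e:Jh}, it is enough to find an $n$ with
\begin{equation}\label{e:goal}
r^2\int h_0^qz_0^2\,du\le I_n-I_0 .
\end{equation}
Taylor's formula gives $\varphi(z)/z^2=qr\int_0^1(1-s)(1+sz)^{r-1}ds$. This is
non-increasing in $z$ for $r\le1$ and non-decreasing for $r\ge1$.

\medskip\noindent\emph{The case $0<r\le1$.}
By \eqref{e:z}, $\varphi(z_0)\ge r^2z_0^2\,\varphi(1/r)$. So \eqref{e:goal} holds
with $n=1$ if $\varphi(1/r)\ge1$. The latter is equivalent to
\[ \Delta(r):=r\log(1+1/r)+\log(1+r)-\log(1+3r)\ge0 . \]
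We have $\Delta(0+)=\Delta(1)=0$, $\Delta'(1)=\log2-\frac34<0$, and
\[ \Delta''(r)=\frac{3r-1}{r(1+r)(1+3r)^2}. \]
Convexity gives $\Delta\ge0$ on $[\frac13,1]$, and concavity then gives
$\Delta\ge0$ on $(0,\frac13]$.

\medskip\noindent\emph{The case $1\le r\le6/5$.}
Now $\varphi(z)\ge\varphi(-1)z^2=rz^2$, and we use several of the steps
\eqref{e:step}. Put
\[ v_n=h_n^{q/2},\qquad c_n=\frac{r+nq}2,\qquad \mathcal E_n=\int v_n'^2\,du . \]
By \eqref{e:ode}, $v_n'=-c_nz_nv_n$. Hence the left side of \eqref{e:goal} is
$4\mathcal E_0$, and
\begin{equation}\label{e:stepE}
I_{n+1}-I_n\ge\frac{4r}{(r+nq)^2}\,\mathcal E_n .
\end{equation}
To compare successive $\mathcal E_n$, let $d=v_{n+1}-v_n$. Then
$c_nd=-\kappa v_n'$, where $\kappa=((1+z_n)^{q/2}-1)/z_n$, with $\kappa=q/2$ at
$z_n=0$. This is the slope of a chord of a convex function. As $-1<z_n\le1$, we
have $1\le\kappa\le2^{q/2}-1<1.15$. Also $\int d'd=0$, that is,
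$\int v_{n+1}'d=\int v_n'd$. Expanding $\int(v_{n+1}'+c_nd)^2\ge0$, we obtain
\[ \mathcal E_{n+1}\ge-2c_n\int v_n'd-c_n^2\int d^2
=\int(2\kappa-\kappa^2)\,v_n'^2\ge0.97\,\mathcal E_n . \]
With \eqref{e:stepE}, this gives
\[ I_6-I_0\ge4\mathcal E_0\sum_{n=0}^5\frac{0.97^n\,r}{((n+1)r+n)^2}. \]
Each term of the sum decreases in $r\ge1$. At $r=6/5$ the sum is at least
\[ 0.833+0.100+0.036+0.018+0.010+0.006>1 . \]
So \eqref{e:goal} holds with $n=6$.

\subsection{Case of Pareto distribution with exponential cutoff.}\label{s:43}

For $0<c<1$ let $\beta=(1-c)b$ and $F(w)=w^{-\beta}e^{-w}$. This $F$ is
unbounded, but $F\wedge M$ is the tail of a measure in $\mathcal M$. As
$M\to\infty$, the corresponding $y$ and $y'$ converge pointwise. By Fatou's
lemma, the ratio \eqref{e:J} computed for $F$ is a lower bound for $K_r$.

We have $\int F^q=\Gamma(c)q^{-c}$ and $y(t)=\Gamma(1-\beta)\,t(1+t)^{\beta-1}$.
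In the variable $x=1/(1+t)$ we have $q\,ty'/y=1-c+(r+c)x$, and
\[ J=a\,\Gamma(1-\beta)^q\int_0^1x^{c-1}(1-x)^{r-1}\bigl(1-c+(r+c)x\bigr)^2dx . \]
Under the beta distribution with parameters $(c,r)$, the variable $1-c+(r+c)x$
has mean $1$ and variance $cr/(q+c)$. Therefore
\begin{equation}\label{e:G}
K_r\ge G(c):=a\,\Gamma(a+bc)^q\,\frac{q^c\,\Gamma(r)}{\Gamma(r+c)}
\Bigl(1+\frac{cr}{q+c}\Bigr),\qquad 0<c<1 .
\end{equation}
Since $G(0)=Z_r$, we get $K_r\ge Z_r$ for all $r>0$. This completes the proof
of (i), and shows that in its range the supremum is approached by Pareto
distributions, cut off at both ends, whose index tends to $b$.

Let $\psi=\Gamma'/\Gamma$. Using $\psi(x+1)=\psi(x)+1/x$,
\[ (\log G)'(0)=\psi(a)+\log q-\psi(r)+a=\psi(2-b)-b+\log q-\psi(q). \]
Recall that $\psi$ is increasing and that $\log q-\psi(q)>1/(2q)$. For $r\ge2$ we
have $b\le1/3$, so
\[ (\log G)'(0)>\psi\Bigl(\frac53\Bigr)-\frac16
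=\frac43-\gamma+\frac{\pi}{2\sqrt3}-\frac32\log3=0.015\ldots>0 . \]
Thus $G(c)>Z_r$ for small $c>0$, which proves (ii).

\subsection{Asymptotics for large exponents.}\label{s:44}

\subsubsection{Lower bound.}

Let $W=\log q$, and take $F(w)=e^{-bw}$ for $w<W$ and $F(w)=0$ for $w\ge W$. Then
$\int F^q\le1$, and
\[ y(t)=\frac t{t+b}\bigl(1-e^{-(t+b)W}\bigr),\qquad
y'(t)\ge\frac t{t+b}\,We^{-(t+b)W}. \]
Put $t=1+s/W$. For fixed $s\in\mathbb R$ and $r\to\infty$, we have
$y^{r-1}\to\exp(-1-e^{-s})$ and $\liminf qy'/W\ge e^{-s}$. Since
$J=aW\int_{-W}^\infty y^{r-1}(qy'/W)^2ds$, Fatou's lemma yields
\[ \liminf_{r\to\infty}\frac{K_r}{\log r}
\ge\frac1e\int_{-\infty}^\infty e^{-2s}\exp(-e^{-s})\,ds=\frac1e . \]

\subsubsection{Upper bound.}

Let $\lambda\in\mathcal M$, normalized so that $\int F^q=1$. With $t=e^u$, put
\[ H(u)=\frac{y(t)^q}t=\Gamma(a)^qh_0(u)^q,\qquad
\Theta(u)=\frac{q\,ty'(t)}{y(t)}\in(0,q],\qquad
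\omega(u)=-\frac{ty''(t)}{y'(t)}>0 . \]
By Section~\ref{s:41}, $H$ vanishes at $\pm\infty$, and
\[ H'=(\Theta-1)H,\qquad J=a\int H\Theta^2,\qquad
\int H\Theta=\int H\le\Gamma(a)^q . \]
Moreover $\Theta'=\Theta(1-\Theta/q-\omega)$, so that
\begin{equation}\label{e:Theta}
-\omega\Theta\le\Theta'\le\Theta .
\end{equation}
Under the probability measure $we^{-wt}\lambda(dw)/y'(t)$, the mean of $wt$ is
$\omega$, and the mean of $(e^{wt}-1)/(wt)$ is $q/\Theta$. By Jensen's inequality,
$(e^\omega-1)/\omega\le q/\Theta$. Hence $\omega\le L$ wherever $\Theta\ge1$, where
$L>0$ solves $(e^L-1)/L=q$. Note that $L\sim\log r$.

Fix $A>1$ and put $A_*=A/(A-1)$. On $\{\Theta>A\}$ we have $H\Theta\le A_*H'$.
Integrating by parts and using \eqref{e:Theta},
\[ \int H\Theta(\Theta-A)_+\le A_*\int H'(\Theta-A)_+
=-A_*\int_{\Theta>A}H\Theta'\le A_*^2L\int_{\Theta>A}H' . \]
Consider the components of the open set $\{\Theta>1\}$ which meet
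$\{\Theta>A\}$. On each of them $H$ increases, so each has a finite right end
$u_k$. Each has length at least $\log A$, because $\Theta'\le\Theta$. Thus the
$u_k$ are at mutual distance at least $\log A$, and
\begin{equation}\label{e:Jup}
J\le A\,\Gamma(a)^q+A_*^2L\sum_kH(u_k).
\end{equation}

To bound the sum, fix $\varepsilon\in(0,1)$ and let
$\chi(s)=\min\{s,1/s\}^\varepsilon$. For $r\ge1$, H\"older's inequality in
\eqref{e:y} gives
\[ H(u)\le B_r\int_0^\infty F(w)^q\chi(we^u)\,dw,\qquad
B_r=\Bigl(\int_0^\infty e^{-s}\bigl(e^s\chi(s)\bigr)^{-1/r}ds\Bigr)^r . \]
By the separation of the $u_k$, we have for every $w$
\[ \sum_k\chi(we^{u_k})\le
\sigma:=1+\frac{2A^{-\varepsilon/2}}{1-A^{-\varepsilon}}, \]
so $\sum_kH(u_k)\le\sigma B_r$. The resulting bound in \eqref{e:Jup} does not
depend on $\lambda$. As $r\to\infty$, $\Gamma(a)^q\to e^\gamma$, and the power
mean $B_r$ tends to the geometric mean $e^{-1+\varepsilon\gamma_1}$, where
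$\gamma_1=\int_0^\infty e^{-s}|\log s|\,ds$. Therefore
\[ \limsup_{r\to\infty}\frac{K_r}{\log r}\le
A_*^2\,\sigma\,e^{-1+\varepsilon\gamma_1}. \]
Let $A\to\infty$ and then $\varepsilon\to0$. This proves (iii), and completes the
proof of Theorem~\ref{t:moments}. \qed

\subsection{Finite lists.}

For $r\le1$ the limit result can be transferred to finite $N$ with no error term.
Take $\lambda=\sum_{i=1}^N\delta_{p_i}$ in \eqref{e:CR}, so that $m=1$. Let $U$ be
uniform on $(0,1)$ and independent of $C_N$ and $R_N$. Then $R$ has the law of
$R_N-U$. For the MTF rule there is an inequality instead.

\begin{lem}\label{l:laplace}
For this $\lambda$ and all $s>0$, $\ \E{e^{-s(C_N-U)}}\ge\E{e^{-sC}}$.
\end{lem}

\begin{proof}
Put
\[ S(v)=\frac1s\log\bigl(1+(e^s-1)e^{-v}\bigr),\qquad
\hat y(t)=\sum_j\bigl(1-S(p_jt)\bigr). \]
The function $S$ decreases from $S(0)=1$ to $0$, and
\[ \E{e^{-s\mathbf 1\{T_j<t\}}}=e^{-s(1-S(p_jt))},\qquad
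-S'(v)=\frac{1-e^{-s}}s\,e^{-v}e^{s(1-S(v))}. \]
Conditioning on $Q$ and $T_Q$ in \eqref{e:CN}, we get
\begin{align*}
\E{e^{-s(C_N-U)}}
&=\frac{1-e^{-s}}s\sum_i\int_0^\infty p_i^2e^{-p_it}
\prod_{j\ne i}e^{-s(1-S(p_jt))}\,dt\\
&=-\int_0^\infty\sum_ip_i^2S'(p_it)\,e^{-s\hat y(t)}\,dt=\E{e^{-s\hat C}},
\end{align*}
where $\hat C$ is defined by $\PP{\hat C>\hat y(t)}=\sum_ip_iS(p_it)$. It remains
to show that $\hat C$ is stochastically smaller than $C$.

With $z=(e^s-1)e^{-v}$ we have $-S'/S=z/((1+z)\log(1+z))$. This decreases in $z$,
so $\log S$ is concave in $v$. Given $0<x<N$, choose $\hat t$ and $t$ with
$\hat y(\hat t)=y(t)=x$. The numbers $e_i=S(p_i\hat t)-e^{-p_it}$ then sum to $0$.
The function $p\mapsto\log S(p\hat t)+pt$ is concave and vanishes at $0$. Hence
there is $p_*\ge0$ such that $e_i\ge0$ for $p_i<p_*$ and $e_i\le0$ for $p_i>p_*$.
Consequently
\[ \PP{\hat C>x}-\PP{C>x}=\sum_i(p_i-p_*)\,e_i\le0 . \qedhere \]
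\end{proof}

\begin{thm}\label{t:finite}
Let $0<r\le1$. For every $N$ and all request probabilities,
\[ \E{C_N^r}\le Z_r\,\E{R_N^r}, \]
and $Z_r$ is the smallest constant with this property.
\end{thm}

\begin{proof}
The case $r=1$ is \eqref{e:CHS}, so let $r<1$. Then $x^r$ is a positive multiple
of $\int_0^\infty(1-e^{-sx})s^{-r-1}ds$. Lemma~\ref{l:laplace} and
Theorem~\ref{t:moments}(i) give
\[ \E{(C_N-U)^r}\le\E{C^r}\le Z_r\,\E{(R_N-U)^r}. \]
The function $\delta(k)=k^r-\E{(k-U)^r}$, $k\ge1$, is positive and
non-increasing. Since $C_N$ is stochastically larger than $R_N$, and
$Z_r=K_r\ge1$, we have $\E{\delta(C_N)}\le Z_r\E{\delta(R_N)}$. Adding the two
inequalities proves the bound. Optimality follows from $K_r=Z_r$ and
Proposition~\ref{p:limit}.
\end{proof}

\section{General cost functions.}\label{s:5}

For a cost function $f$, with $\Phi$ as in \eqref{e:fR}, put
\[ D(f)=\sup_{x>0}\frac{xf(x)}{\Phi(x)}\in[1,\infty]. \]
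For example, $D(x^r)=r+1$. The logarithm in Theorem~\ref{t:moments}(iii) reflects
a general law.

\begin{thm}\label{t:general}
For every cost function $f$,
\[ \max\Bigl\{1,\frac{\log D(f)}{256}\Bigr\}\le K(f)\le
e\,\bigl(1+\log(1+D(f))\bigr). \]
In particular, $K(f)<\infty$ if and only if $\sup_{x>0}f(2x)/f(x)<\infty$.
\end{thm}

Write $D=D(f)$. If $D<\infty$, integrating $\Phi'/\Phi\le D/x$ gives
\begin{equation}\label{e:Phi}
\Phi(sx)\le s^D\Phi(x),\qquad s\ge1,
\end{equation}
so that $xf(2x)\le\Phi(3x)\le3^Dxf(x)$. Conversely, $\Phi(x)\ge\frac x2f(\frac x2)$
shows that $D\le2\sup f(2x)/f(x)$. Thus the last assertion follows from the two
bounds, which we now prove.

\subsection{Upper bound.}

We compare an LRU cache with a slightly smaller optimal one. Comparisons of this
kind originate in \cite{FW,ST}. In the limit there is a short proof of the form
we need.

\begin{lem}\label{l:tail}
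For $\lambda\in\mathcal M$ and $x,\eta>0$,
\[ \PP{C>(1+\eta)x}\le\bigl(1+\log(1+1/\eta)\bigr)\,\PP{R>x}. \]
\end{lem}

\begin{proof}
We may assume that $(1+\eta)x=y(t)$ for some $t$. Write
$\lambda=\lambda_1+\lambda_2$, where $\lambda_1$ and $\lambda_2$ have tails
$F\wedge x$ and $(F-x)_+$, and write $y=y_1+y_2$ accordingly. Let
$\mu=\int w\,\lambda_2(dw)=m\PP{R>x}$. Then $y_2'(t)\le\mu$ and $y_2(t)\le\mu t$.
Since $\lambda_1$ has mass $x$,
\[ \int e^{-wt}\lambda_1(dw)=x-y_1(t)=y_2(t)-\eta x\le\mu t-\eta x . \]
Put $L=\log(1+1/\eta)$. From $L\ge1/(1+\eta)$ we get $e^{-L}\le L\eta$. The
inequality $ve^{-v}\le Le^{-v}+e^{-L}$ now gives
\[ t\,y_1'(t)\le L(\mu t-\eta x)+xe^{-L}\le L\mu t . \]
Hence $y'(t)\le(1+L)\mu$, which is the claim.
\end{proof}

Suppose that $D<\infty$, and take $\eta=1/D$ and $s=1+\eta$. Since $f$ is
non-negative and non-decreasing, the lemma gives
$\E{f(C)}\le(1+\log(1+D))\,\E{f(sR)}$. By \eqref{e:fR} and \eqref{e:Phi},
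\[ m\,\E{f(sR)}=\frac1s\int\Phi(sF)\le s^{D-1}\int\Phi(F)\le e\,m\,\E{f(R)} . \]
This proves the upper bound.

\subsection{Lower bound.}

The example will consist of a large block of equally popular items and a few
rare ones, as in the lower bound for LRU in \cite{KLNP}. Here the rare items have
to be graded according to $f$.

Since $K(f)\ge1$, it suffices to prove $K(f)\ge\frac1{256}\log D_0$ whenever
$D_0=xf(x)/\Phi(x)\ge256$ for some $x$. For $n\in\mathbb Z$ put
\[ x_n=\Phi^{-1}(2^n),\qquad d_n=x_n-x_{n-1},\qquad \epsilon_n=d_n/x_n<1 . \]
By the monotonicity of $f$,
\begin{equation}\label{e:dn}
\frac{2^{n-1}}{d_n}\le f(x_n)\le\frac{2^n}{d_{n+1}},
\end{equation}
and hence $\epsilon_{n+1}\le2\epsilon_n$.

We first choose a scale. Take $k$ with $x_{k-2}<x\le x_{k-1}$. By \eqref{e:dn},
$d_k\le2\Phi(x)/f(x)$, so $\epsilon_k\le2/D_0$. Since $x_n\to\infty$, we have
$\sum_{n\ge k}\epsilon_n=\infty$, and $2^n\epsilon_n$ is unbounded. Let $n$ be the
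least integer $n\ge k$ with $2^n\epsilon_n\ge\sup_{j<k}2^j\epsilon_j$. Then
$2^j\epsilon_j\le\min\{2^n\epsilon_n,2^{k-1}\}$ for all $j<n$. In particular
$\epsilon_n\le2\epsilon_{n-1}\le2^{k-n+1}$, while also
$\epsilon_n\le2^{n-k}\epsilon_k$. Multiplying these two bounds, we obtain the
first of the inequalities
\begin{equation}\label{e:good}
\epsilon_n\le\frac2{\sqrt{D_0}}\le\frac18,\qquad d_{n-j}\le2^jd_n\quad(j\ge0).
\end{equation}
The second follows from $\epsilon_{n-j}\le2^j\epsilon_n$.

Put $W=\log(2/\epsilon_n)\ge\frac12\log D_0$, and
\[ \lambda=\sum_{j\ge0}d_{n-j}\,\delta_{\min\{2j+2,\,W\}} . \]
This measure has mass $x_n$, and $F(w)\le x_{n-j}$ for $w\ge2j$. By \eqref{e:fR},
\[ m\,\E{f(R)}\le2\sum_{j\ge0}2^{n-j}=2^{n+2}. \]
By \eqref{e:good},
\[ x_n-y(1)=\int e^{-w}\lambda(dw)\le\frac{d_n}{e^2-2}+x_ne^{-W}<d_n , \]
so $y(1)>x_{n-1}$. Again by \eqref{e:good}, the mass of $\lambda$ below $W$ is at
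most $2^{W/2}d_n\le x_n\sqrt{2\epsilon_n}\le x_n/2$. Therefore
$y'(1)\ge We^{-W}x_n/2=Wd_n/4$. Finally, \eqref{e:dn} and \eqref{e:good} give
$f(x_{n-1})\ge2^{n-3}/d_n$. By \eqref{e:CR},
\[ m\,\E{f(C)}\ge f(x_{n-1})\,y'(1)\ge2^{n-5}W . \]
Hence $K(f)\ge W/128\ge\frac1{256}\log D_0$. This completes the proof of
Theorem~\ref{t:general}. \qed

\end{document}
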